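\documentclass{article}
\usepackage[a4paper,margin=3.0cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leray}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Str}{\mathsf{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
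\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Rollout Bounds for Generative Solvers of Turbulent Flow:\\
Structure Functions, Wasserstein Error, and Predictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Armegioiu recently bounded the Wasserstein error of a generative solver for the incompressible Euler equations by a
Gr\"onwall recursion. That bound requires smooth flows, its amplification factor depends on the future solution, and it
charges the unresolved spectral tail at every step. We remove all three restrictions. For arbitrary dissipative Euler or
Navier--Stokes ensembles on $\T^d$, the $W_2$ error of a rollout is at most twice the initial and training errors, plus
one coverage term, plus an explicit two-point statistic of the \emph{initial} law. The constants do not depend on the
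viscosity, the resolution or the number of steps.

Under a power-law bound on one structure function of any order $p\ge2$, we prove a matching lower bound for Euler. This
determines the worst-case rollout error up to constants. For the Kolmogorov scaling $\E|u(x+h)-u(x)|^3\lesssim|h|$, the
unavoidable squared error at time $t$ is of order $t\log(1/t)$. The logarithm is necessary even for a single bounded
datum, but it disappears on averaging over $\log t$. The linear growth of error energy predicted by Lorenz, Leith and
Kraichnan is therefore an upper bound in logarithmic mean, whatever the intermittency.
\end{abstract}

\section{Introduction}

An error in a turbulent forecast does not grow at a single rate. Small eddies are lost quickly but carry little energy,
while large eddies carry most of the energy and remain predictable for longer. An estimate with one exponential rate
must accommodate the fastest eddies, and so degenerates at high Reynolds number. This paper gives an error bound for
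ensemble forecasts in which each eddy is charged only for its own energy.

\paragraph{The existing rollout bound.}
Let $\delta_N$ be the $W_2$ distance between a reference law and the law produced by $N$ steps of a generative solver.
Suppose the solver retains frequencies up to $K$ and makes a resolved training error $\varepsilon_j$ at step $j$.
Armegioiu \cite[Theorems~5.3 and~6.5, Remark~6.7]{Arm26a} proves
\begin{equation}\label{eq:old}
\delta_N\le G(0,t_N)\,\delta_0+\sum_{j=1}^N G(t_j,t_N)\big(\varepsilon_j+CK^{-s}\big).
\end{equation}
Here $G$ is the exponential of a time-integrated, distance-weighted average strain, and $s$ is a structure-function
exponent assumed along the whole rollout.

\paragraph{What turbulence requires.}
Estimate \eqref{eq:old} presupposes classical Euler solutions from the samples of both laws. The factor $G$ is computed
along those solutions and is not bounded in terms of known statistics. Moreover, the coverage terms add up to at least
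$CNK^{-s}$, which diverges when the time step is refined at a fixed horizon.

\paragraph{A bound from the initial statistics.}
Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\delta_N\le 2\delta_0+2\sum_{j=1}^N\varepsilon_j+C\,\omega_2(\mu_0;1/K)+C\,\Ecal_p(\mu_0;t_N)^{1/2}.
\end{equation}
Here $\omega_2$ is the second-order structure modulus of the initial law $\mu_0$, the exponent $p\ge2$ is arbitrary, and
\begin{equation}\label{eq:Ep}
\Ecal_p(\mu;t):=\int\!\int_{|h|\le1}\int_{\T^d}|D_hu|^2\min\Big\{1,\frac{t\,|D_hu|}{|h|}\Big\}^{p-2}
\dd x\,\frac{\mathrm{d}h}{|h|^d}\dd\mu(u),
\end{equation}
with $D_hu(x):=u(x+h)-u(x)$. We call $\Ecal_p$ the \emph{fast-eddy energy}: it gives full weight to the increments whose
turnover time $|h|/|D_hu|$ is shorter than $t$. No regularity is assumed at positive times, and solutions need not be
unique.

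\paragraph{Contributions.}
\begin{enumerate}[label=\textbf{(\Roman*)},leftmargin=2.6em]
\item \textbf{Average-strain stability without accumulation of the tail (Section~\ref{sec:stability}).}
Theorem~\ref{thm:strain} extends the stability and rollout theorems of \cite{Arm26a} to weak solutions. For a reference
with Lipschitz constant $L$, it reduces the total coverage cost from $NK^{-s}$ to $(1+Lt_N)K^{-s}$.

\item \textbf{An a priori bound for rough ensembles (Sections~\ref{sec:lifespan}--\ref{sec:rollout}).}
We prove \eqref{eq:new}, uniformly in the viscosity. If the absolute third moment of the increments is at most $A^3|h|$,
the square of the last term is at most $CA^3t\log(e/(At))$ at time $t\le1/A$, and at most $CA^3t$ in logarithmic mean.

\item \textbf{Optimality (Section~\ref{sec:optimal}).}
For every order $p\ge2$ and every exponent $s\in(0,1)$, the power-law form of \eqref{eq:new} equals the worst-case Euler
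rollout error up to constants. In dimension $d\ge3$ its last term is needed even for smooth solutions with small
viscosity.
\end{enumerate}

\paragraph{Method.}
We delete the fast eddies from each initial sample by a stopping time in the frequency variable, so that the cutoff scale
varies from point to point. The remaining field generates a smooth solution up to the forecast time. The reference and
the model are both compared with this solution by relative energy. The local choice of the cutoff is essential. For a
single field in $B^{1/3}_{3,\infty}(\T^3)$, filtering at a fixed scale $\ell$ gives the gradient bound $\ell^{-5/3}$ and
the squared error $\ell^{2/3}$, which leads only to $t^{2/5}$.

\subsection{Motivation and related work}

Lorenz \cite{Lor69} and Leith and Kraichnan \cite{LK72} used closure models to describe the spread of error from small
to large scales. Under Kolmogorov scaling, this picture predicts that the error energy grows linearly in time. Aurell et
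al.\ \cite{ABCPV96} argued within the multifractal model that the corresponding growth rate has no intermittency
correction. Guan et al.\ \cite{GHRTF26} relate the linear regime to the accuracy ceiling of learned forecasts. These
works are phenomenological or numerical.

Rigorous comparison with a Lipschitz flow goes back to the weak--strong uniqueness theorems in \cite{Lio96,BDS11}; see
\cite{LMP21} for statistical solutions. Below Lipschitz regularity, admissible solutions can be nonunique
\cite{Sze11,Men23,CZZ26}. The closest quantitative work is \cite{Arm26b}. It bounds the separation of admissible
solutions by the maximal energy loss and gives a variational formula for that loss. It also finds sharp rates for vortex
sheets and for stationary flows near the Osgood threshold. Theorem~\ref{thm:main} bounds both the separation and the loss
explicitly for general data. Separation rates for Navier--Stokes at fixed viscosity are studied in \cite{BP22}. The
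exponent $2s/(1-s)$, which appears in one of our three regimes, also occurs in Isett's regularity theorem for the energy
of solutions that remain in a H\"older or Besov class \cite{Ise13}. To our knowledge, the rate $t\log(1/t)$ is new even
for two solutions with the same deterministic datum.

Several ingredients are borrowed. Splitting a datum into a well-posed part and a finite-energy remainder is
C.~Calder\'on's method \cite{Cal90,AB19}. Our comparison class is a Littlewood--Paley analogue of the critical Campanato
space in which Chae and Wolf \cite{CW21} proved local well-posedness for Euler. The stopping time is in the spirit of
Lipschitz truncation \cite{AF84}, and the filter estimate follows Constantin, E and Titi \cite{CET94}. The lower bounds
are assembled from Mengual's vortex \cite{Men23} and the shear flow of DiPerna and Majda \cite{DM87}.

\section{The framework: laws, dissipative ensembles, rollouts}\label{sec:framework}

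This section specifies the solutions and the forecasts to which the estimates apply.

\subsection{Notation and structure functions}

Let $d\ge2$, and give $\T^d=(\R/2\pi\Z)^d$ the Lebesgue measure of total mass one. We write $L^2_\sigma$ for the
divergence-free fields in $L^2$ and $\Leray$ for the Leray projector. The projector onto frequencies $|k|\le K$ is
$P_{\le K}$, and $P_{>K}$ is its complement. The distance $W_2$ on $\Pcal_2(L^2_\sigma)$ has cost $\|u-v\|_2^2$. The strain
is $\Str(\phi)=\frac12(\nabla\phi+\nabla\phi^\top)$, and matrices carry the operator norm. Convolutions are taken over
$\R^d$, with functions on $\T^d$ extended periodically. Unless stated otherwise, constants depend only on $d$ and on the
exponents $p,s$ when these are present.

The structure modulus of order $p$ is
\[
\omega_p(\mu;r):=\sup_{|h|\le r}\Big(\int\|D_hu\|_p^p\dd\mu(u)\Big)^{1/p}.
\]
Dividing a shift into equal parts gives
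\begin{equation}\label{eq:subadd}
\omega_p(\mu;Mr)\le(1+M)\,\omega_p(\mu;r)\qquad(M>0).
\end{equation}
We write $\Ecal_p(u;t)$ for the quantity \eqref{eq:Ep} when $\mu$ is the point mass at $u$.

\subsection{Dissipative ensembles and relative energy}

Fix $\nu\ge0$ and consider
\begin{equation}\label{eq:NS}
\partial_tu+\Leray(u\cdot\nabla u)=\nu\Delta u,\qquad\divg u=0.
\end{equation}
Terms containing $\nu$ are omitted when $\nu=0$. We use a solution concept of energy-variational type; compare
\cite{Lio96,EL24}.

\begin{definition}[Dissipative solutions and ensembles]\label{def:diss}
Let $v:[a,b]\to L^2_\sigma$ be weakly continuous, with $v\in L^2(a,b;H^1)$ if $\nu>0$. We call $v$ \emph{dissipative} if
\[
e_v(t):=\|v(a)\|_2^2-\|v(t)\|_2^2-2\nu\int_a^t\|\nabla v\|_2^2\dd\tau\ge0\qquad(a\le t\le b),
\]
and if, for each divergence-free Lipschitz field $\phi$ on $[a,b]\times\T^d$, the function $\ip v\phi$ is absolutely
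continuous and satisfies, for a.e.\ $t$,
\begin{equation}\label{eq:diss}
\Big|\frac{\mathrm d}{\mathrm dt}\ip v\phi-\ip v{\partial_t\phi+v\cdot\nabla\phi}+\nu\ip{\nabla v}{\nabla\phi}\Big|
\le\|\Str(\phi)\|_\infty\,e_v(t).
\end{equation}
If the left side always vanishes, $v$ is an \emph{admissible weak solution}. A \emph{dissipative ensemble} is a random
element of $C([a,b];H^{-1})$ that is almost surely dissipative and has $\E\|v(a)\|_2^2<\infty$.
\end{definition}

Classical solutions and Leray--Hopf solutions are admissible weak solutions. A weak limit of Galerkin approximations is
dissipative, since its Reynolds stress is positive semidefinite with total trace at most $e_v$. Hence every datum in
$L^2_\sigma$ has a global dissipative solution.

The next lemma is the usual relative energy inequality, with the deficit $e_v$ retained as in
\cite[Section~3]{Arm26b}.

\begin{lemma}[Relative energy]\label{lem:rel}
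Let $v$ be dissipative on $[a,b]$. Let $\phi$ be divergence-free and Lipschitz, with
$f:=\Leray(\partial_t\phi+\phi\cdot\nabla\phi-\nu\Delta\phi)\in L^1(a,b;L^2)$. Set
\begin{equation}\label{eq:QPi}
w:=v-\phi,\qquad Q:=\|w\|_2^2+e_v,\qquad\Pi:=\|\Str(\phi)\|_\infty e_v-\ip w{\Str(\phi)w}.
\end{equation}
Then $Q$ is absolutely continuous, $\Pi\le\|\nabla\phi\|_\infty Q$, and
\[
\tfrac12Q'\le\Pi+\|f\|_2\,Q^{1/2}\qquad\text{a.e.}
\]
In particular, if $f=0$ and $\|\nabla\phi\|_\infty\le L$, then $Q(t)\le e^{2L(t-a)}\|w(a)\|_2^2$.
\end{lemma}

\begin{proof}
We have $Q=\|v(a)\|_2^2-2\nu\int_a^t\|\nabla v\|_2^2-2\ip v\phi+\|\phi\|_2^2$, which is absolutely continuous. By
\eqref{eq:diss} and $\ip\phi{v\cdot\nabla\phi}=0$,
\begin{align*}
\tfrac12Q'&\le-\nu\ip{\nabla v}{\nabla w}-\ip w{\partial_t\phi+v\cdot\nabla\phi}+\|\Str(\phi)\|_\infty e_v\\
&=-\nu\|\nabla w\|_2^2-\ip wf+\Pi .
\end{align*}
The remaining assertions follow from Cauchy--Schwarz and Gr\"onwall's inequality.
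\end{proof}

\subsection{Rollouts and resolved training errors}

\begin{definition}[Rollout]\label{def:rollout}
Fix $K\in[1,\infty]$ and $t_n=n\Delta t$. A \emph{rollout} consists of laws
$\widehat\mu_0,\dots,\widehat\mu_N\in\Pcal_2(L^2_\sigma)$ and, for each $n<N$, a dissipative ensemble $v^n$ on
$[t_n,t_{n+1}]$ with $\Law v^n(t_n)=\widehat\mu_n$. Its \emph{training errors} are
\[
\varepsilon_{n+1}:=W_2\big(\Law P_{\le K}v^n(t_{n+1}),\ \widehat\mu_{n+1}\big).
\]
Given a dissipative reference ensemble $u$ on $[0,t_N]$, we set $\mu_t:=\Law u(t)$ and
$\delta_n:=W_2(\mu_{t_n},\widehat\mu_n)$.
\end{definition}

For a generative solver, $\widehat\mu_{n+1}$ is the image of $\widehat\mu_n$ under its Markov kernel, and $v^n$ is the
evolution it is meant to imitate. When a classical flow map exists, Lemma~\ref{lem:rel} forces $v^n$ to follow it. In
that case $\varepsilon_{n+1}$ is the projected mismatch $\mathrm{Train}_K$ of \cite{Arm26a} for a $K$-band-limited model,
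and the full one-step defect of \cite{Arm26a} for $K=\infty$. As in that paper, the errors are measured on the laws the
model actually visits.

\section{Wasserstein stability via resolved average strain}\label{sec:stability}

This section removes the accumulation of the spectral tail. Projecting onto $|k|\le K$ cannot increase the distance to a
band-limited field. We therefore compare the model with a filtered reference, and undo the filter only at the final time.

\subsection{The filtered reference}

Fix a Schwartz function $\zeta\ge0$ of integral one whose Fourier transform is supported in the unit ball. Put
$\zeta_K=K^d\zeta(K\cdot)$ and $\bar u=\zeta_K*u$. Then $P_{\le K}\bar u=\bar u$ and
$\|\nabla\bar u\|_\infty\le\|\nabla u\|_\infty$.

\begin{lemma}[Filter error and filter residual]\label{lem:filter}
Let $K<\infty$, let $u$ be an ensemble of admissible weak solutions, and let $f$ be the residual of $\phi=\bar u$ in
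Lemma~\ref{lem:rel}. Then
\[
\big(\E\|u(t)-\bar u(t)\|_2^2\big)^{1/2}\le C\omega_2(\mu_t;1/K),\qquad
\big(\E\|f(t)\|_2^2\big)^{1/2}\le CK\omega_4(\mu_t;1/K)^2,
\]
for every $t$ and for a.e.\ $t$ respectively.
\end{lemma}

\begin{proof}
Put $z_h(x):=u(x-h)-\bar u(x)$. Minkowski's inequality and \eqref{eq:subadd} give
\[
\big(\E\|z_h\|_q^q\big)^{1/q}\le C(1+K|h|)\,\omega_q(\mu_t;1/K)\qquad(q=2,4).
\]
The case $h=0$, $q=2$ is the first claim. The field $\bar u$ is a trigonometric polynomial whose coefficients are
Lipschitz in time, and filtering \eqref{eq:NS} gives
\[
f=-\Leray\divg\big(\zeta_K*(u\otimes u)-\bar u\otimes\bar u\big)
=-\Leray\int\big(\nabla\zeta_K(h)\cdot z_h\big)\,z_h\dd h .
\]
The second equality follows by expanding the product and using $\int\nabla\zeta_K=0$. Now apply Minkowski's inequality,
the case $q=4$, and $\int|\nabla\zeta_K|(1+K|h|)^2\dd h\le CK$.
\end{proof}

\subsection{The recursion}

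On $[t_n,t_{n+1}]$, couple $\bar u(t_n)$ and $v^n(t_n)$ optimally for $W_2$. Extend this to a coupling of the paths $u$
and $v^n$ by sampling their conditional laws. With $Q$ and $\Pi$ given by \eqref{eq:QPi} for $v=v^n$ and $\phi=\bar u$,
define
\[
\Lambda(t):=\frac{\E\,\Pi(t)_+}{\E\,Q(t)},\qquad G(\tau,t):=\exp\int_\tau^t\Lambda ,
\]
where $0/0:=0$. For $K=\infty$ we take $\bar u=u$.

\begin{theorem}[Rollout bound with resolved average strain]\label{thm:strain}
Let $K<\infty$, let $u$ be an ensemble of admissible weak solutions, and suppose $\Lambda\in L^1(0,t_N)$. Then
\begin{align*}
\delta_N\le{}&G(0,t_N)\,\delta_0+\sum_{j=1}^NG(t_j,t_N)\,\varepsilon_j\\
&+C\Big(G(0,t_N)\,\omega_2(\mu_0;\tfrac1K)+\omega_2(\mu_{t_N};\tfrac1K)
+\int_0^{t_N}G(t,t_N)\,K\omega_4(\mu_t;\tfrac1K)^2\dd t\Big).
\end{align*}
If $K=\infty$ and the samples of $u$ are classical, the bound holds without the second line.
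\end{theorem}

\begin{proof}
Set $\gamma_n:=W_2(\Law\bar u(t_n),\widehat\mu_n)$ and $\rho:=(\E\|f\|_2^2)^{1/2}$. We may assume that $\rho$ is
integrable, since otherwise the right side is infinite. For $K=\infty$ we have $\rho=0$.

\step{Step 1: evolution within a step.}
The function $M:=\E Q$ is bounded, and $M(t_n)=\gamma_n^2$. By Lemma~\ref{lem:rel}, for any $\theta>0$,
\[
M(t)\le Z(t):=\theta+\gamma_n^2+2\int_{t_n}^t\big(\Lambda M+\rho M^{1/2}\big)\dd\tau .
\]
Thus $(Z^{1/2})'\le\Lambda Z^{1/2}+\rho$. Integrating and letting $\theta\to0$ gives
\[
M(t_{n+1})^{1/2}\le G(t_n,t_{n+1})\gamma_n+\int_{t_n}^{t_{n+1}}G(t,t_{n+1})\rho(t)\dd t .
\]

\step{Step 2: projection and training error.}
Since $\|P_{\le K}v^n-\bar u\|_2\le\|v^n-\bar u\|_2\le Q^{1/2}$, the triangle inequality gives
$\gamma_{n+1}\le M(t_{n+1})^{1/2}+\varepsilon_{n+1}$.

\step{Step 3: iteration.}
By induction,
\[
\gamma_N\le G(0,t_N)\gamma_0+\sum_{j=1}^NG(t_j,t_N)\varepsilon_j+\int_0^{t_N}G(t,t_N)\rho(t)\dd t .
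\]
Lemma~\ref{lem:filter} bounds $\rho$, $|\gamma_0-\delta_0|$ and $|\gamma_N-\delta_N|$.
\end{proof}

\begin{remark}[The earlier theorems as a special case]
Let $\nu=0$ and $K=\infty$, and suppose that $u$ and all $v^n$ are classical. Then $e_{v^n}=0$, and
$\ip w{\Str(u)w}=\ip w{\Str(v^n)w}$ because $\ip w{w\cdot\nabla w}=0$. So $\Lambda$ is at most the distance-weighted
average strain of \cite{Arm26a}, and Theorem~\ref{thm:strain} implies Theorems~5.3 and~6.5 there.
\end{remark}

\begin{corollary}[Lipschitz reference]\label{cor:lip}
If the samples of $u$ are classical and $\|\nabla u\|_\infty\le L$ on $[0,t_N]$ almost surely, then every rollout
satisfies
\[
\delta_N\le e^{Lt_N}\Big(\delta_0+\sum_{j=1}^N\varepsilon_j+C(1+Lt_N)\,\omega_2(\mu_0;1/K)\Big).
\]
\end{corollary}

\begin{proof}
We have $\Lambda\le L$. Since $|D_hu|\le L|h|$, also $K\omega_4(\mu_t;1/K)^2\le L\,\omega_2(\mu_t;1/K)$.
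Lemma~\ref{lem:rel}, applied to $u$ and its translates, gives $\omega_2(\mu_t;r)\le e^{Lt}\omega_2(\mu_0;r)$. Insert these
three bounds into Theorem~\ref{thm:strain}.
\end{proof}

\section{Comparison flows: a lifespan from pointwise sums over scales}\label{sec:lifespan}

To use Corollary~\ref{cor:lip} for rough data, we need nearby smooth solutions whose gradients stay bounded for a known
time. This section obtains such a time from a seminorm that sums over scales before taking the supremum in space. That
order is what permits a local cutoff. For Euler on $\R^d$, a lifespan of this kind is due to Chae and Wolf \cite{CW21}.
We give a direct proof of the periodic version needed here, uniformly in $\nu$.

\subsection{Dyadic blocks and weights}

Fix a smooth radial $\chi:\R^d\to[0,1]$ with $\chi=1$ on $|\xi|\le1$ and $\chi=0$ on $|\xi|\ge2$. Put
$\varphi=\chi-\chi(2\cdot)$, and let $\Delta_j$ be the multiplier with symbol $\varphi(2^{-j}k)$. Then
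$u=\int u\dd x+\sum_{j\ge0}\Delta_ju$. Define $\widetilde\Delta_j$ in the same way from a smooth radial function supported
in $\frac14\le|\xi|\le4$ and equal to one on the support of $\varphi$.

Let $\eta_j$ be the probability density on $\R^d$ given by
\[
\eta_j(y):=c_d\,2^{jd}\big(1+|2^jy|^2\big)^{-(d+1/2)/2}.
\]
For $i\le j$ we have
\begin{gather}
\eta_j(x+y)\le C(1+2^j|y|)^{d+1/2}\eta_j(x),\qquad |y|\,|\nabla\eta_j(y)|\le C\eta_j(y),\label{eq:w1}\\
\eta_i\le2^{(j-i)/2}\eta_j,\qquad\int_{|y|>2^{-i}}\eta_j\dd y\le C2^{-(j-i)/2},\qquad\eta_i*\eta_j\le C\eta_i.\label{eq:w2}
\end{gather}
All but the last are immediate from the formula. For the last, if $|x|\le2^{-i}$ then
$\eta_i*\eta_j(x)\le\eta_i(0)\le C\eta_i(x)$. If $|x|>2^{-i}$, one of the two arguments in the convolution has length at
least $|x|/2$, so $\eta_i*\eta_j(x)\le\eta_i(x/2)+\eta_j(x/2)\le C\eta_i(x)$.

For a field $\phi$, set
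\[
b_j=b_j[\phi]:=2^j\,\eta_j*|\Delta_j\phi|,\qquad\|\phi\|_X:=\sup_x\sum_{j\ge0}b_j(x).
\]
A rapidly decreasing kernel rescaled to length $2^{-j}$ is bounded by $C\eta_j$. Using
$\Delta_j=\widetilde\Delta_j\Delta_j$ and \eqref{eq:w1}, we obtain
\begin{equation}\label{eq:point}
|\nabla^m\Delta_j\phi(x+y)|\le C2^{j(m-1)}(1+2^j|y|)^{d+1/2}\,b_j(x)\qquad(m=0,1,2).
\end{equation}
In particular $\|\nabla\phi\|_\infty\le C\|\phi\|_X$. Also
$\|\phi\|_X\le\sum_j2^j\|\Delta_j\phi\|_\infty\le C\|\nabla^2\phi\|_\infty$.

\subsection{A pointwise commutator estimate}

\begin{lemma}[Transport and pressure]\label{lem:comm}
Let $\phi$ be smooth and divergence-free, and put
$R_j:=\phi\cdot\nabla\Delta_j\phi-\Delta_j\Leray(\phi\cdot\nabla\phi)$. Then, pointwise,
\[
2^j\,\eta_j*|R_j|\le C\|\nabla\phi\|_\infty\sum_{i\ge0}2^{-|i-j|/2}\,b_i .
\]
\end{lemma}

\begin{proof}
Write $\phi_i=\Delta_i\phi$. The matrix kernel of $\Delta_j\Leray$ is $k_j=2^{jd}k(2^j\cdot)$, where $k$ is a Schwartz
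function all of whose moments vanish. Fix $x$ and put
\[
z(y):=\phi(x-y)-\phi(x),\qquad\ell(y):=-\sum_{i\le j}y\cdot\nabla\phi_i(x).
\]

\step{Step 1: subtract the linear part.}
Since $\phi_j=k_j*\phi$,
\[
R_j(x)=-\sum_{m=1}^d\int\partial_mk_j(y)\,z^m(y)\,\phi(x-y)\dd y .
\]
We may replace $\phi(x-y)$ by $z(y)$, because $\sum_m\int\partial_mk_j\,z^m\dd y=k_j*\divg\phi(x)=0$. We may then subtract
the polynomial $\ell^m\ell$ from $z^mz$. Both $|z|$ and $|\ell|$ are at most $C\|\nabla\phi\|_\infty|y|$, since
$\sum_{i\le j}\nabla\phi_i$ is a smooth low-pass filter of $\nabla\phi$. Hence
\begin{equation}\label{eq:Rj}
|R_j(x)|\le C\|\nabla\phi\|_\infty\int|y|\,|\nabla k_j(y)|\,|z(y)-\ell(y)|\dd y .
\end{equation}

\step{Step 2: sum over frequencies.}
Taylor's formula and \eqref{eq:point} give
\[
|z-\ell|\le C|y|^2(1+2^j|y|)^{d+1/2}\sum_{i\le j}2^ib_i(x)+\sum_{i>j}\big(|\phi_i(x-y)|+|\phi_i(x)|\big).
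\]
The kernel $|y||\nabla k_j(y)|$ is $2^{jd}$ times a fixed rapidly decreasing function of $2^jy$. So \eqref{eq:Rj} yields
\[
|R_j|\le C\|\nabla\phi\|_\infty\Big(\sum_{i\le j}2^{i-2j}b_i+\sum_{i>j}\big(\eta_j*|\phi_i|+|\phi_i|\big)\Big).
\]
Convolve with $2^j\eta_j$ and use \eqref{eq:w2}. For $i\le j$ we have $\eta_j*b_i\le Cb_i$. For $i>j$ we have
$\eta_j*\eta_j\le C\eta_j$ and $2^j\eta_j*|\phi_i|\le2^{-(i-j)/2}b_i$.
\end{proof}

\subsection{The lifespan}

\begin{proposition}[Lifespan uniform in the viscosity]\label{prop:life}
There are $c_1,C_1>0$, depending only on $d$, with the following property. If $\nu\ge0$, $\lambda>0$, and $\phi_0$ is
smooth and divergence-free with $\|\phi_0\|_X\le\lambda$, then \eqref{eq:NS} has a smooth solution $\phi$ on
$[0,c_1/\lambda]$ with $\phi(0)=\phi_0$ and $\|\nabla\phi\|_\infty\le C_1\lambda$.
\end{proposition}

\begin{proof}
By the classical $H^m$ energy method \cite[Chapter~3]{MB02}, a smooth solution exists locally and continues as long as
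$\int\|\nabla\phi\|_\infty\dd t$ is finite. It therefore suffices to bound $\|\phi(t)\|_X$ a priori.

Let $\Lcal:=\partial_t+\phi\cdot\nabla-\nu\Delta$, so that $\Lcal\Delta_j\phi=R_j$. For $\theta>0$ put
$g_j:=(|\Delta_j\phi|^2+\theta^2)^{1/2}-\theta$. Then $0\le g_j\le|\Delta_j\phi|$, and $\Lcal g_j\le|R_j|$ by convexity.
Since $\divg\phi=0$,
\[
\Lcal(\eta_j*g_j)(x)=\eta_j*\Lcal g_j(x)+\int\nabla\eta_j(y)\cdot\big(\phi(x)-\phi(x-y)\big)\,g_j(x-y)\dd y .
\]
By \eqref{eq:w1}, the last integral is at most $C\|\nabla\phi\|_\infty2^{-j}b_j(x)$. With Lemma~\ref{lem:comm} we get, for
each $J$,
\[
\Lcal\sum_{j\le J}2^j\eta_j*g_j\le C\|\nabla\phi\|_\infty\sum_{i\ge0}b_i\le C\|\phi\|_X^2 .
\]
Apply the maximum principle, then let $\theta\to0$ and $J\to\infty$. This gives
\[
\|\phi(t)\|_X\le\lambda+C\int_0^t\|\phi(\tau)\|_X^2\dd\tau .
\]
The function $\|\phi(t)\|_X$ is continuous, so it stays below $2\lambda$ for $t\le c_1/\lambda$ if $c_1$ is small.
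\end{proof}

\section{Approximation: removing the fast eddies}\label{sec:approx}

This section shows that every field is within distance about $\Ecal_p(u;1/\lambda)^{1/2}$ of a datum with lifespan of
order $1/\lambda$. At each point we keep the dyadic blocks until their accumulated gradient exceeds $\lambda$.

\subsection{The stopping time}

Let $u\in L^2_\sigma$, $\lambda>0$ and $J\ge0$. With $u_j=\Delta_ju$ and $b_j=b_j[u]$, define
\[
B_j:=\sum_{i\le j}b_i,\qquad\Omega_j:=\{B_j\le\lambda\},\qquad
T_{\lambda,J}u:=\int u\dd x+\sum_{j\le J}\Leray\widetilde\Delta_j\big(\mathbf 1_{\Omega_j}u_j\big).
\]
The sets $\Omega_j$ are closed and decrease with $j$. The field $T_{\lambda,J}u$ is a divergence-free trigonometric
polynomial. It is a Borel function of $u$, because $B_j$ is jointly continuous in $(u,x)$.

\begin{lemma}[The stopped field is slow]\label{lem:stop}
We have $\|T_{\lambda,J}u\|_X\le C_2\lambda$, with $C_2$ depending only on $d$.
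\end{lemma}

\begin{proof}
Put $\beta_j:=2^j\eta_j*(\mathbf 1_{\Omega_j}|u_j|)$, so that $\beta_j\le b_j$. The operator
$\Delta_i\Leray\widetilde\Delta_j$ vanishes for $|i-j|>2$, and otherwise its kernel is bounded by $C\eta_j$. By
\eqref{eq:w2},
\[
\sum_ib_i[T_{\lambda,J}u]\le C\sum_{j\le J}\beta_j .
\]
Fix $x$. Let $n$ be the first index $j\le J$ with $\dist(x,\Omega_j)>2^{-j}$, and let $n=J+1$ if there is none.

\step{Step 1: the scales $j<n$.}
If $n\ge1$, choose $x'\in\Omega_{n-1}$ with $|x-x'|\le2^{-(n-1)}$. By \eqref{eq:w1}, $b_j(x)\le Cb_j(x')$ for all $j<n$.
Hence $\sum_{j<n}\beta_j(x)\le CB_{n-1}(x')\le C\lambda$.

\step{Step 2: the scales $n\le j\le J$.}
Here $\dist(x,\Omega_j)>2^{-n}$. On $\Omega_j$, estimate \eqref{eq:point} gives $2^j|u_j|\le Cb_j\le C\lambda$. Therefore
\[
\beta_j(x)\le C\lambda\int_{|y|>2^{-n}}\eta_j\dd y\le C\lambda\,2^{-(j-n)/2},
\]
and the sum over $j\ge n$ is at most $C\lambda$.
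\end{proof}

\subsection{Increments control the discarded energy}

\begin{proposition}[Truncation error]\label{prop:error}
For every $p\ge2$,
\[
\|u-T_{\lambda,J}u\|_2\le C\,\Ecal_p(u;1/\lambda)^{1/2}+\|P_{>2^J}u\|_2 .
\]
\end{proposition}

\begin{proof}
Let $\Psi(a):=a^2\min\{1,a/\lambda\}^{p-2}$. This function is increasing, and
$M^2\Psi(a)\le\Psi(Ma)\le M^p\Psi(a)$ for $M\ge1$. The function $a\mapsto\int_0^a\Psi(r)\dd r/r$ is convex and lies
between $\Psi/p$ and $\Psi/2$. Hence Jensen's inequality holds for $\Psi$ up to the factor $p/2$.

\step{Step 1: almost orthogonality.}
Since $u_j=\Leray\widetilde\Delta_ju_j$,
\[
u-T_{\lambda,J}u=\sum_{j\le J}\Leray\widetilde\Delta_j\big(\mathbf 1_{\{B_j>\lambda\}}u_j\big)+\sum_{j>J}u_j .
\]
The second sum has norm at most $\|P_{>2^J}u\|_2$. The Fourier supports in the first sum have bounded overlap, and
$|u_j|\le C2^{-j}B_j$. So its squared norm is at most
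\begin{equation}\label{eq:bad}
C\sum_j\int_{\{B_j>\lambda\}}|u_j|^2\dd x\le C\sum_j4^{-j}\int\Psi(B_j)\dd x .
\end{equation}

\step{Step 2: reduce to single scales.}
We have $B_j\le2\max_{i\le j}(1+j-i)^2b_i$, and hence
\[
\Psi(B_j)\le C\sum_{i\le j}(1+j-i)^{2p}\,\Psi(b_i).
\]
Sum first in $j$, and then apply Jensen's inequality to the average against $\eta_i$. This bounds \eqref{eq:bad} by
\begin{equation}\label{eq:single}
C\sum_i4^{-i}\int\Psi(b_i)\dd x\le C\sum_i4^{-i}\int\Psi\big(2^i|u_i|\big)\dd x .
\end{equation}

\step{Step 3: pass to increments.}
Let $m_i$ be the uniform probability measure on the annulus $2^{-i-1}<|h|\le2^{-i}$. The smooth function
$\widehat m_0(\xi)-1=\int(\cos(\xi\cdot h)-1)\dd m_0(h)$ vanishes only at $\xi=0$. Thus $\varphi/(\widehat m_0-1)$ is the
symbol of a Schwartz kernel $\vartheta$, and
\[
u_i=2^{id}\vartheta(2^i\cdot)*\int D_hu\dd m_i(h).
\]
On the annulus we have $2^i\le1/|h|$, $4^{-i}\le4|h|^2$ and $\mathrm dm_i\le C|h|^{-d}\dd h$. Jensen's inequality gives
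\[
4^{-i}\int\Psi\big(2^i|u_i|\big)\dd x
\le C\int_{2^{-i-1}<|h|\le2^{-i}}\int|h|^2\,\Psi\Big(\frac{|D_hu|}{|h|}\Big)\dd x\,\frac{\mathrm dh}{|h|^d}.
\]
Summing over $i\ge0$ bounds \eqref{eq:single} by $C\Ecal_p(u;1/\lambda)$.
\end{proof}

\section{Rollout bounds from the initial law}\label{sec:rollout}

We now combine the three preceding sections and evaluate the result under power laws.

\subsection{The main estimate}

\begin{theorem}[A priori rollout bound]\label{thm:main}
Let $d\ge2$, $2\le p<\infty$, $\nu\ge0$ and $K\in[1,\infty]$. For every dissipative reference ensemble $u$ on $[0,t_N]$
and every rollout,
\[
\delta_N\le2\delta_0+2\sum_{j=1}^N\varepsilon_j+C\,\omega_2(\mu_0;1/K)+C\,\Ecal_p(\mu_0;t_N)^{1/2}.
\]
Moreover $\E\,e_u(t_N)\le C\,\Ecal_p(\mu_0;t_N)$. The constant $C$ depends only on $d$ and $p$.
\end{theorem}

\begin{proof}
Write $t=t_N$ and assume $\Ecal_p(\mu_0;t)<\infty$.

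\step{Step 1: the comparison ensemble.}
Choose $c=c(d)\in(0,1]$ with $C_2c\le c_1$ and $C_1C_2c\le\log2$. Set $\lambda=c/t$ and $\phi_0=T_{\lambda,J}u(0)$. By
Lemma~\ref{lem:stop} and Proposition~\ref{prop:life}, each sample of $\phi_0$ generates a smooth solution $\phi$ on
$[0,t]$ with
\[
\|\nabla\phi\|_\infty\le L:=t^{-1}\log2 .
\]
By Lemma~\ref{lem:rel}, these solutions depend continuously in $L^2$ on their data. So $\phi$ is measurable and forms an
ensemble. Since $\Ecal_p(\mu_0;t/c)\le c^{2-p}\Ecal_p(\mu_0;t)$, Proposition~\ref{prop:error} and dominated convergence
give
\begin{equation}\label{eq:sigma}
\sigma_J:=\big(\E\|u(0)-\phi_0\|_2^2\big)^{1/2}\le C\,\Ecal_p(\mu_0;t)^{1/2}+o(1)\qquad(J\to\infty).
\end{equation}

\step{Step 2: compare with the reference.}
Lemma~\ref{lem:rel}, applied to each sample, gives
\begin{equation}\label{eq:ref}
\E\|u(t)-\phi(t)\|_2^2+\E\,e_u(t)\le4\sigma_J^2 .
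\end{equation}
In particular $W_2(\mu_t,\Law\phi(t))\le2\sigma_J$.

\step{Step 3: compare with the model.}
The training errors do not involve the reference, so we may apply Corollary~\ref{cor:lip} with $\phi$ in place of $u$.
We have
\[
W_2(\Law\phi_0,\widehat\mu_0)\le\delta_0+\sigma_J,\qquad\omega_2(\Law\phi_0;r)\le\omega_2(\mu_0;r)+2\sigma_J .
\]
As $e^{Lt}=2$, it follows that
\[
W_2(\Law\phi(t),\widehat\mu_N)\le2\delta_0+2\sum_{j=1}^N\varepsilon_j+C\omega_2(\mu_0;1/K)+C\sigma_J .
\]
Add the bound from Step~2 and let $J\to\infty$ using \eqref{eq:sigma}. The estimate for $e_u$ follows from
\eqref{eq:ref} in the same way.
\end{proof}

\begin{corollary}[Stability of arbitrary dissipative ensembles]\label{cor:two}
The laws $\mu_t,\mu'_t$ of any two dissipative ensembles satisfy
\[
W_2(\mu_t,\mu'_t)\le2W_2(\mu_0,\mu'_0)+C\,\Ecal_p(\mu_0;t)^{1/2}.
\]
\end{corollary}

\begin{proof}
Regard the second ensemble as a rollout with $N=1$, $K=\infty$ and $\varepsilon_1=0$.
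\end{proof}

\subsection{Explicit rates under power laws}

For $p\ge2$, $0<s<1$ and $0<\tau\le1$, define
\[
\psi_{p,s}(\tau):=
\begin{cases}
\tau^{2s/(1-s)},&s<1-2/p,\\
\tau^{p-2}\log(e/\tau),&s=1-2/p,\\
\tau^{p-2},&s>1-2/p.
\end{cases}
\]

\begin{corollary}[One structure function bounds the rollout]\label{cor:power}
Suppose $\omega_p(\mu_0;r)\le Ar^s$ for $0<r\le1$. Then $\Ecal_p(\mu_0;t)\le CA^2\psi_{p,s}(At)$ for $0<At\le1$.
Consequently, if $At_N\le1$,
\[
\delta_N\le2\delta_0+2\sum_{j=1}^N\varepsilon_j+CA\big(K^{-s}+\psi_{p,s}(At_N)^{1/2}\big).
\]
\end{corollary}

\begin{proof}
Bound the minimum in \eqref{eq:Ep} by each of its two entries, and use $\omega_2\le\omega_p$. With $\tau=At$ and
$r_*=\tau^{1/(1-s)}$, this gives
\begin{align*}
\Ecal_p(\mu_0;t)&\le C\int_0^1\min\big\{\omega_2(\mu_0;r)^2,\ (t/r)^{p-2}\omega_p(\mu_0;r)^p\big\}\frac{\mathrm dr}r\\
&\le CA^2\Big(r_*^{2s}+\tau^{p-2}\int_{r_*}^1r^{sp-p+2}\,\frac{\mathrm dr}r\Big).
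\end{align*}
The three cases of $\psi_{p,s}$ correspond to the sign of $sp-p+2$.
\end{proof}

\subsection{Kolmogorov scaling and linear growth}

\begin{corollary}[The linear law in logarithmic mean]\label{cor:K41}
Suppose $\omega_3(\mu_0;r)^3\le A^3r$ for $0<r\le1$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:two} hold with a
last term $C\Ecal_4(\mu_0;t)^{1/2}$ that satisfies, for $0<t,\tau\le1/A$,
\[
\Ecal_4(\mu_0;t)\le CA^3\,t\log\frac e{At},\qquad
\frac1{\log(e/(A\tau))}\int_\tau^{e/A}\frac{\Ecal_4(\mu_0;t)}t\,\frac{\mathrm dt}t\le CA^3 .
\]
\end{corollary}

\begin{proof}
The first bound follows from $\Ecal_4\le\Ecal_3$ and Corollary~\ref{cor:power} with $(p,s)=(3,\frac13)$. For $a\ge0$,
\[
\int_\tau^\infty\min\{1,ta\}^2\,\frac{\mathrm dt}{t^2}\le\min\Big\{2a,\frac1\tau\Big\}\le\frac2\tau\min\{1,\tau a\}.
\]
Take $a=|D_hu|/|h|$ and apply Tonelli's theorem to get
\[
\int_\tau^\infty\Ecal_4(\mu_0;t)\,\frac{\mathrm dt}{t^2}\le\frac2\tau\,\Ecal_3(\mu_0;\tau)\le CA^3\log\frac e{A\tau}.\qedhere
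\]
\end{proof}

\begin{remark}[Interpretation]
The hypothesis has the scaling of the four-fifths law, with $A^3$ in the role of the dissipation rate, but it concerns the
absolute third moment. No higher moment needs to be finite. If the exponent $s=\frac13$ also holds at some order $p>3$,
Corollary~\ref{cor:power} gives a linear bound at every small time. For $\nu=0$, the same rates bound the mean loss of
kinetic energy, by the second assertion of Theorem~\ref{thm:main}.
\end{remark}

\section{Optimality: matching lower bounds}\label{sec:optimal}

This section shows that no term in Corollary~\ref{cor:power} can be reduced. The examples use rescaled copies of one
unstable flow, with amplitudes chosen so that all scales turn over at the same time. A law is called \emph{homogeneous}
if it is invariant under translations. We take $\nu=0$ unless stated otherwise.

\subsection{Mixtures of synchronized eddies}

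\begin{lemma}[Mixture over scales]\label{lem:mix}
Let $p\ge2$ and $0<s<\beta\le1$. Let $U\in C^{0,\beta}(\T^d)$ be a stationary Euler solution with mean zero and
$\|U\|_2=1$. Let $V$ be an admissible weak solution on $[0,t_*]$ such that
\[
\|V(t_*)-U\|_2\le\tfrac14,\qquad\kappa:=\inf_y\|V(t_*)-U(\cdot+y)\|_2>0 .
\]
For each $t\in(0,1]$ there are two ensembles of admissible weak solutions on $[0,t]$, with homogeneous laws $\mu,\mu'$,
and a number $Z\ge c\,\psi_{p,s}(t)^{1/2}$, such that $\omega_p(\mu_0;r)\le r^s$ for all $r>0$ and
\[
W_2(\mu_0,\mu'_0)\le\|V(0)-U\|_2\,Z,\qquad W_2(\mu_t,\mu'_t)\ge\kappa Z .
\]
Each ensemble has finitely many samples up to translation, and $c>0$ depends only on $U,t_*,\beta,p,s$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the ensembles.}
Choose an integer $q\ge2$ with $\|P_{>q-1}U\|_2\le\frac12$. For the integers $j\ge0$ with $q^{j(1-s)}\le1/t$, put
\[
a_j:=\frac{t_*}{t}\,q^{-j},\qquad\pi_j:=c_0\,t^pq^{jp(1-s)} .
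\]
Then $\sum_j\pi_j\le1$ if $c_0$ is small, uniformly in $t$. Select the index $j$ with probability $\pi_j$, take an
independent uniform $Y\in\T^d$, and set
\[
u(\tau,x)=a_jU\big(q^j(x+Y)\big),\qquad u'(\tau,x)=a_jV\big(t_*\tau/t,\ q^j(x+Y)\big).
\]
With the remaining probability set $u=u'=0$. Since $a_jq^j=t_*/t$, these are admissible weak solutions. Put
$Z^2:=\sum_j\pi_ja_j^2$. The coupling just constructed gives the bound at time zero.

\step{Step 2: the structure function.}
As $\pi_ja_j^p=c_0t_*^pq^{-jsp}$ and $\beta>s$,
\[
\omega_p(\mu_0;r)^p\le Cc_0\sum_{j\ge0}q^{-jsp}\min\{1,q^jr\}^{\beta p}\le C'c_0\,r^{sp}.
\]
Decrease $c_0$ so that $C'c_0\le1$.

\step{Step 3: the separation.}
For $i\ne j$, the unit vectors $U(q^i\cdot+y)$ and $U(q^j\cdot+y')$ have inner product at most $\frac12$ in absolute value.
Indeed, after rescaling by the smaller of $q^i$ and $q^j$, one of them is a translate of $U$ and the other has only
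frequencies $|k|\ge q$. So each is at distance at least $\sqrt3/2$ from the line spanned by the other.

Consider a sample of $u'(t)$ with index $j$. Its distance from any sample of $u$ with the same index is at least
$\kappa a_j$. Its distance from any other sample of $u$, including zero, is at least
$(\frac{\sqrt3}2-\frac14)a_j\ge\kappa a_j$. Hence every coupling of $\mu_t$ and $\mu'_t$ has cost at least
$\kappa^2Z^2$.

\step{Step 4: the size of $Z$.}
We have
\[
Z^2=c_0t_*^2\,t^{p-2}\sum_{1\le q^j\le t^{-1/(1-s)}}q^{j(p-2-sp)} .
\]
Keep the last term if $s<1-2/p$, all terms if $s=1-2/p$, and the first term if $s>1-2/p$. In each case
$Z^2\ge c\,\psi_{p,s}(t)$.
\end{proof}

\subsection{The worst-case rollout error}

We use one nonuniqueness result from the literature.

\begin{proposition}[{Mengual \cite[Theorem~1.2 and remarks (i), (iii) in Section~1]{Men23}}]\label{prop:men}
For each $\beta\in(0,1)$ there are a stationary Euler solution $U\in C^\beta(\R^2)$, a time $T>0$ and an admissible weak
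solution $V\in C([0,T];L^2(\R^2))$, both supported in a fixed compact set, with $V(0)=U$ and $V\not\equiv U$.
\end{proposition}

By scaling, we place the supports inside $(0,2\pi)^2$. We regard $U$ and $V$ as solutions on $\T^d$ that do not depend on
$x_3,\dots,x_d$, and we normalize $\|U\|_2=1$. The mean of $U$ is zero, since $U$ is divergence-free and compactly
supported in the plane.

Choose $t'$ with $V(t')\ne U$ and $\|V-U\|_2\le\frac14$ on $[0,t']$. If $V(t)$ were a translate of $U$ for every
$t\le t'$, then $\Leray\divg(V\otimes V)$ would vanish and $V$ would be constant on $[0,t']$. So $V(t_*)$ lies outside the
compact set of translates for some $t_*\le t'$. Thus $U,V,t_*$ satisfy the hypotheses of Lemma~\ref{lem:mix} for
$s<\beta$, with $V(0)=U$.

\begin{theorem}[Sharp worst-case error]\label{thm:sharp}
Let $\nu=0$, $d\ge2$, $2\le p<\infty$ and $0<s<1$. Fix $\delta,\varepsilon\ge0$, $K\in[1,\infty]$, $N\ge1$ and
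$t=t_N\in(0,1]$. Let $\mathcal W$ be the supremum of $\delta_N$ over all dissipative references with
$\omega_p(\mu_0;r)\le r^s$ for $r\le1$, and all rollouts with $\delta_0\le\delta$ and
$\sum_j\varepsilon_j\le\varepsilon$. Then
\[
C^{-1}\,\mathcal W\le\delta+\varepsilon+K^{-s}+\psi_{p,s}(t)^{1/2}\le C\,\mathcal W,
\]
where $C$ depends only on $d,p,s$.
\end{theorem}

\begin{proof}
The first inequality is Corollary~\ref{cor:power}. For the second we give three examples.

\step{Step 1: initial and training errors.}
Take $u=0$. Let $\widehat\mu_0$ be the point mass at the constant field $\delta e_1$, and let $\widehat\mu_n$ be the point
mass at $(\delta+\varepsilon)e_1$ for $n\ge1$. This gives $\mathcal W\ge\delta+\varepsilon$.

\step{Step 2: coverage.}
For $K<\infty$, take the stationary flow $u=\frac12k^{-s}\sin(kx_2)e_1$ with $k=\lfloor K\rfloor+1$. It satisfies
$|D_hu|\le|h|^s$. Let $\widehat\mu_0=\mu_0$, and let $\widehat\mu_n$ be the point mass at zero for $n\ge1$. All training
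errors vanish, so $\mathcal W\ge cK^{-s}$.

\step{Step 3: fast eddies.}
Lemma~\ref{lem:mix} and Proposition~\ref{prop:men} give two references with $\mu_0=\mu'_0$ and
$W_2(\mu_t,\mu'_t)\ge c\,\psi_{p,s}(t)^{1/2}$. There is a rollout from $\widehat\mu_0=\mu_0$ with zero training errors: for
each of the finitely many data, alternate a dissipative evolution with $P_{\le K}$, and then translate by $Y$. By the
triangle inequality, its final law is at distance at least $\frac c2\psi_{p,s}(t)^{1/2}$ from one of the two references.
\end{proof}

\begin{remark}[A limit for every forecaster]
The triangle inequality in Step~3 applies to any forecast computed from $\mu_0$, at any resolution. Also
$\psi_{2,s}\equiv1$. Thus a second-order structure modulus, the only one used in \cite{Arm26a}, does not by itself make
the worst-case error small at short times.
\end{remark}

\subsection{Smooth solutions and small viscosity}

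The last term of the bound is needed even where solutions are unique, and even if the factor $2$ is replaced by any other
constant.

\begin{proposition}[Lower bound for smooth ensembles]\label{prop:smooth}
Let $d\ge3$, $2\le p<\infty$, $0<s<1$ and $M\ge1$. There is $c_M>0$ with the following property. For every $t\in(0,1]$ and
all sufficiently small $\nu\ge0$, there are two homogeneous ensembles of smooth solutions of \eqref{eq:NS} with
$\omega_p(\mu_0;r)\le r^s$ and
\[
W_2(\mu_t,\mu'_t)\ge M\,W_2(\mu_0,\mu'_0)+c_M\,\psi_{p,s}(t)^{1/2}.
\]
\end{proposition}

\begin{proof}
For $0<\theta\le\frac18$, consider the Euler solutions \cite{DM87}
\[
U=\sqrt2\sin x_1\,e_3,\qquad V(\tau)=\theta\sin x_2\,e_1+\sqrt2\sin(x_1-\theta\tau\sin x_2)\,e_3,
\]
and put $t_*=1/(8\theta)$. Then $\|V(0)-U\|_2\le\theta$ and $\|V(t_*)-U\|_2\le\theta+\frac18\le\frac14$. The third
component of $V(t_*)$ does not depend on $\theta$. It depends on $x_2$, whereas the translates of $U$ do not. So
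$\kappa\ge\kappa_0$ for an absolute constant $\kappa_0>0$. Lemma~\ref{lem:mix} with
$\theta=\min\{\frac18,\kappa_0/(2M)\}$ proves the claim for $\nu=0$.

For $\nu>0$, keep the same data. The viscous solutions are smooth, since the first component is a decaying shear and the
third solves a linear advection--diffusion equation. Apply Lemma~\ref{lem:rel} with $\phi$ the corresponding Euler
solution and $f=-\nu\Delta\phi$. It shows that the two solutions differ by $O(\nu)$ in $L^2$ at time $t$. There are
finitely many samples up to translation, so the inequality persists for small $\nu$ after halving $c_M$.
\end{proof}

\subsection{The logarithm for a single datum}

For $u_0\in B^{1/3}_{3,\infty}$, Corollaries~\ref{cor:two} and~\ref{cor:power} show that any two dissipative solutions
from $u_0$ satisfy $\|u(t)-v(t)\|_2^2\lesssim t\log(1/t)$ as $t\to0$. Placing the eddies side by side in space shows that
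this deterministic statement is sharp as well.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
For $d\ge2$ there is a bounded stationary Euler solution $u_0$ on $\T^d$ with $\|D_hu_0\|_3^3\le C|h|$ and the following
property. There are times $\tau_m\to0$ and admissible weak solutions $v_m$ on $[0,\tau_m]$, with $v_m(0)=u_0$, such that
\[
\|v_m(\tau_m)-u_0\|_2^2\ge c\,\tau_m\log(1/\tau_m).
\]
\end{theorem}

\begin{proof}
It suffices to treat $d=2$. Take $U,V,t_*$ as after Proposition~\ref{prop:men}, with $\beta=\frac12$.

\step{Step 1: the datum.}
For $m\ge2$ let $n_m=2^m$ and $I_m=\{j\in\Z:n_m\le j\le\frac54n_m\}$. These sets are disjoint. For $j\in I_m$ put
\[
a_j:=2^{n_m-j}\le1,\qquad\pi_j:=2^{2j-3n_m}.
\]
Each $4^j\pi_j$ is an integer, and $\sum_j\pi_j\le\frac43\sum_m2^{-n_m/2}<1$. Choosing squares in order of decreasing size,
we can therefore find pairwise disjoint dyadic squares in $\T^2$, with exactly $4^j\pi_j$ of side $2\pi2^{-j}$ for each
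$j$. For such a square $R$, set $u_R:=a_j\mathbf 1_R\,U(2^j\cdot)$, and let $u_0:=\sum_Ru_R$. The summands are stationary
solutions with disjoint supports, so $u_0$ is bounded and stationary.

\step{Step 2: the increments.}
At each point at most two of the $D_hu_R$ are nonzero. Each $D_hu_R$ is supported in a set of measure at most
$2\cdot4^{-j}$, and $\pi_ja_j^3=2^{-j}$. Hence
\[
\|D_hu_0\|_3^3\le4\sum_R\|D_hu_R\|_3^3\le C\sum_{j\ge0}2^{-j}\min\{1,2^j|h|\}^{3/2}\le C|h| .
\]

\step{Step 3: the second solution.}
Define $v_m$ by replacing $u_R$ with $a_j\mathbf 1_R\,V(2^{n_m}t,2^j\cdot)$ on the squares with $j\in I_m$. Since
$a_j2^j=2^{n_m}$ and the supports remain disjoint, $v_m$ is an admissible weak solution up to $\tau_m:=t_*2^{-n_m}$.
Finally, $\pi_ja_j^2=2^{-n_m}$ for each $j\in I_m$, so
\[
\|v_m(\tau_m)-u_0\|_2^2=\|V(t_*)-U\|_2^2\sum_{j\in I_m}\pi_ja_j^2\ge c\,n_m2^{-n_m}\ge c'\tau_m\log(1/\tau_m).\qedhere
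\]
\end{proof}

\section{Conclusion}

The Wasserstein error of a generative rollout is bounded by its initial error, its summed training errors, one spectral
tail, and the energy of the eddies that turn over within the forecast horizon. The last two quantities can be estimated
from two-point statistics of the initial ensemble. The bound holds uniformly in the viscosity and the time step, and for
Euler it is sharp on every power-law class with $p\ge2$ and $0<s<1$.

Two questions remain open. First, the lower bounds concern the worst case. A particular selection of solutions, such as a
vanishing-noise limit, might have a law that can be forecast more accurately than $\Ecal_p^{1/2}$. Second, the training
errors are inputs here, as they are in \cite{Arm26a}. Bounding them from finitely many samples would give a guarantee
stated entirely in terms of data.

\end{document}
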